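# Nonparametric Spot Volatility Estimation from Rolling Ranges: The Minimax Rate for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much overlapping price ranges reveal about spot volatility. The data are ranges over a window of length $\delta$, refreshed every $\Delta=\delta/m$ time units. The price is a diffusion with bounded drift and a deterministic $\gamma$-Hölder volatility, $0<\gamma\le1$, that is bounded away from zero. Under constant volatility, the overlap reduces the variance of a local average of squared ranges by at most a constant factor. We use instead the mean size of the nonzero moves of the rolling range. This estimator attains the rate $\max\{(\delta\Delta)^{\gamma/(4\gamma+2)},\delta^\gamma\}$, and we prove that this rate is minimax for every $m$, even if the rolling highs and lows are observed separately. When $m\to\infty$ and the bandwidth undersmooths but covers many windows, we obtain a central limit theorem with an explicit variance.

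## 1. Introduction

Diffusion processes are the usual continuous-time models of asset prices, and their volatility enters pricing, hedging and risk control. We consider the logarithmic price

$$X_t=X_0+\int_0^t\alpha_u\,du+\int_0^t\beta_u\,dW_u,\qquad t\in[0,T],\tag{1}$$

where $W$ is a standard Brownian motion, $\alpha$ is the drift and $\beta$ is the spot volatility.

Fix a window length $\delta$ and an integer $m\ge1$, and put $\Delta=\delta/m$ and $t_k=k\Delta$. For $\delta\le t_k\le T$ we observe the *rolling range*

$$r_k=\overline X_k-\underline X_k,\qquad \overline X_k=\max_{[t_k-\delta,\,t_k]}X,\qquad \underline X_k=\min_{[t_k-\delta,\,t_k]}X.\tag{2}$$

The case $m=1$ gives the usual nonoverlapping ranges. A 24-hour high and low refreshed every minute gives $m=1440$. The price itself is not observed.

Kristensen [1] smoothed squared returns over intervals of length $\delta$ with a bandwidth $h$, and obtained the rate $\sqrt{h/\delta}$. Replacing returns by ranges lowers the variance, as shown by Parkinson [2], Christensen and Podolskij [3], and Martens and van Dijk [4]. Meilijson [5] evaluated the Cramér–Rao bound for the open, high, low and close of one interval. Li et al. [6] and Bollerslev et al. [7] constructed optimal spot estimators from such data. These works use nonoverlapping intervals. They improve the constant, while the information in one interval stays bounded.

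Cai [8] first averaged the squared ranges within distance $\varepsilon$ of each grid point, and then smoothed these averages with a kernel. Theorem 2 of [8] states the faster rate $\sqrt{\varepsilon h}/\delta$. This rate cannot hold when $\varepsilon/\delta\to\infty$, because neighbouring averages reuse the same ranges (Remark 4). The attempt nevertheless raises a question. Rolling ranges really do supply $m$ different ranges in each interval of length $\delta$. How many independent observations are they worth?

We show that the answer is of order $\sqrt m$, for deterministic Hölder volatility and bandwidths $h\ge2\delta$. The effective sample size is thus $h/\sqrt{\delta\Delta}$, the geometric mean of the number of windows and the number of observations. Averaging squared ranges cannot achieve this (Proposition 1), but a ratio of two local sums does (Theorems 1 and 2). The resulting rate

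$$R=\max\big\{(\delta\Delta)^{\gamma/(4\gamma+2)},\ \delta^\gamma\big\}\tag{3}$$

is minimax over $\gamma$-Hölder volatilities (Theorem 3). For $\gamma=1/2$, refreshing improves the error from $\delta^{1/4}$ to $(\delta\Delta)^{1/8}$ until $\Delta=\delta^3$. From there on it stays at $\delta^{1/2}$, even under continuous monitoring.

The closest earlier work concerns the running maximum from a fixed origin, which has the law of a Brownian local time. Bénichou et al. [9] proposed estimating a constant diffusion coefficient from time averages of its powers. Jacod [10] established fluctuations of order $n^{-1/4}$ for discrete approximations of local time. Lejay and Pigato [11, Lemma 4.6] found the limit of its scaled discrete quadratic variation, which already implies that the increments of a running maximum determine the scale. A rolling range also moves when old extremes leave the window, and its four kinds of moves interact. We know of no earlier minimax theory for such data.

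Our upper bound applies Gordin's martingale approximation [12] in both directions of time. Our lower bound combines the block decomposition of moving maxima [13] with a bisection of the path, an idea familiar from the adaptive optimization of Brownian motion [14].

## 2. Nonparametric Rolling-Range Spot Volatility Estimation

Fix $t\in(0,T)$, $\gamma\in(0,1]$ and $L>1$. Limits are taken as $\delta\to0$, and $m$ may depend on $\delta$ in any way. We use the following conditions.

**T1** The drift is progressively measurable and $|\alpha_u|\le L$.

**T2** The volatility belongs to the class $\Sigma$ of deterministic functions with $1/L\le\beta_u\le L$ and $|\beta_u-\beta_s|\le L|u-s|^\gamma$.

**T3** The bandwidth satisfies $h\ge2\delta$, $h\to0$ and $h/\sqrt{\delta\Delta}\to\infty$.

**T4** The kernel $K$ is Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere, and $\int K=1$.

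*Remark 1.* Conditioning extends Theorems 1 and 2 to an $\mathcal F_0$-measurable random volatility with paths in $\Sigma$. Leverage is not covered.

Let $D_k=r_k-r_{k-1}$ and $K_k=K((t_k-t)/h)$. Our estimator is

$$\hat\beta_t=\frac{\sum_kK_k|D_k|}{c_m\sqrt\Delta\;\nu},\qquad \nu=\sum_kK_k\mathbf 1\{D_k\ne0\},\tag{4}$$

with $\hat\beta_t=0$ if $\nu=0$. Here $c_m=E[\,|D_k|\mid D_k\ne0]$ is computed for standard Brownian motion with $\Delta=1$. We will see that $c_m\to c_*=\sqrt{\pi/8}$.

*Remark 2.* The rolling range moves about $\sqrt m$ times per window, and each move has size of order $\beta_t\sqrt\Delta$. The number of moves in one window fluctuates as much as its mean. Dividing by the observed count $\nu$ removes this fluctuation.

*Remark 3.* The constant $c_m$ is universal. By (9) below, it is a functional of the increment, maximum and minimum of three independent Brownian pieces.

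Throughout, $C$ and $c$ are positive constants that may change from line to line and do not depend on $\delta$, $m$, $h$, $\alpha$ or $\beta$. We write $\phi_v$ for the $N(0,v)$ density.

## 3. The Convergence Rate and the Asymptotic Normality of the Estimator

We first show why averaging is not enough. Recall that $Er_k^2=\lambda_2\sigma^2\delta$ for $X=\sigma W$, where $\lambda_2=4\log2$.

**Proposition 1.** *Let $X=\sigma W$. Let $\omega_k$ be deterministic real weights that sum to one and vanish when $|t_k-t|>H$. Then, for every $m$,*

$$\operatorname{Var}\Big(\sum_k\frac{\omega_kr_k^2}{\lambda_2\delta}\Big)\ge c\,\sigma^4\frac{\delta}{H+\delta}.$$

*Proof.* Rescale so that $\sigma=\delta=1$, and extend $W$ to the whole line. Put $\xi_s=W_s-W_{s-1}$ and $G=\int_{t-H-1}^{t+H+1}\xi_s^2\,ds$. Then $\operatorname{Var}G\le C(H+1)$. Whenever $\omega_k\ne0$,

$$\operatorname{Cov}(r_k^2,G)=c_0:=\int_{-1}^1\operatorname{Cov}(r_0^2,\xi_s^2)\,ds,$$

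where $r_0$ is the range on $[-1,0]$.

Given the component of $W$ independent of $\xi_s$, the variable $r_0^2$ is a convex function $F$ of $\xi_s$. Hence $E[F(\xi_s)(\xi_s^2-1)]=\int\phi_1\,dF'\ge0$. For $s=0$ the inequality is strict, since $F(\xi)\ge\xi^2$ prevents $F$ from being affine. Continuity in $s$ gives $c_0>0$. The weighted sum has covariance $c_0/\lambda_2$ with $G$, and the Cauchy–Schwarz inequality finishes the proof. □

*Remark 4.* For $X=\sigma W$, the estimator of [8] is a weighted sum of independent, identically distributed squared ranges. Its weights are $O(\delta/(h+\varepsilon))$ and sum to $1+o(1)$. By Lindeberg's theorem and Proposition 1, it is asymptotically normal with a standard deviation of at least $c\sigma^2\sqrt{\delta/(h+\varepsilon)}$. This excludes the rate $\sqrt{\varepsilon h}/\delta$ when both $\varepsilon/\delta$ and $h/\delta$ diverge.

**Theorem 1.** *Under T1–T4, uniformly in $\alpha$ and $\beta$,*

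$$\hat\beta_t-\beta_t=O_p\Big(h^\gamma+\big(\sqrt{\delta\Delta}/h\big)^{1/2}\Big).\tag{5}$$

*In particular, $h=\max\{(\delta\Delta)^{1/(4\gamma+2)},2\delta\}$ gives $\hat\beta_t-\beta_t=O_p(R)$.*

The proof needs a reduction and four lemmas. Only the increments of $X$ on $[t-3h,t+3h]$ are used. By Girsanov's theorem and Pinsker's inequality, removing the drift changes their law by at most $C\sqrt h$ in total variation. We therefore take $\alpha=0$.

Divide time by $\Delta$ and prices by $\beta_t\sqrt\Delta$, and call $[k-1,k]$ *cell $k$*. The increment over cell $k$ has variance $v_k$, where

$$|v_k-1|\le\eta:=Ch^\gamma\le\tfrac12 .$$

Put $N=h/\Delta\ge2m$. Then $N/\sqrt m=h/\sqrt{\delta\Delta}$ and $\sum K_k=N+O(1)$.

For an interval $J=[p,q]$ with integer endpoints, define its *candle* $Z_J=(x_J,a_J,b_J)$ by

$$x_J=X_q-X_p,\qquad a_J=\max_JX-X_p,\qquad b_J=X_p-\min_JX.$$

We call $a_J,b_J$ its *left gaps*, and $a_J'=a_J-x_J$, $b_J'=b_J+x_J$ its *right gaps*. Its range is $\rho_J=a_J+b_J=a_J'+b_J'$. A subscript $k$ on these symbols refers to cell $k$.

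Candles of nonoverlapping intervals are independent. By a time change, $Z_J$ has the law of $\sqrt{v_J}\,Z$, where $v_J=\operatorname{Var}x_J$ and $Z=(x,a,b)$ is the candle of standard Brownian motion on $[0,1]$. Let $f_v$ be the density of $\sqrt v\,Z$. Put $S=\partial_v\log f_v|_{v=1}$ and $S_J=S(Z_J/\sqrt{v_J})$. We set $S=0$ where $f_1=0$, and $S_J=0$ if $J$ is a point.

**Lemma 1.** *For $1/2\le v\le2$ and $\rho=a+b$,*

$$f_v+|\partial_vf_v|\le Ce^{-c\rho^2},\qquad S^2f_1\le Ce^{-c\rho^2}.\tag{6}$$

*If $J$ has $n\ge0$ cells and $y,y'$ are two different gaps of $J$, then for fixed $c'>0$ and all $u\in\mathbb R$,*

$$E\big[(1+|S_J|)e^{-c'|y-u|}\big]\le\frac{C}{\sqrt{1+n}},\qquad Ee^{-c'(y+y')}\le\frac C{1+n}.\tag{7}$$

*For $n\ge1$, the densities of $y$ and $\rho_J$ are at most $C/\sqrt n$.*

*Proof.* On the set where all gaps are positive, $f_v=\partial_a\partial_bq_v$, where $q_v$ is the density of Brownian motion killed outside $(-b,a)$. It has the classical expansions

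$$q_v=\sum_{j\in\mathbb Z}\big[\phi_v(x+2j\rho)-\phi_v(x-2a+2j\rho)\big]=\frac2\rho\sum_{j\ge1}\sin\frac{j\pi b}\rho\,\sin\frac{j\pi(x+b)}\rho\,e^{-j^2\pi^2v/(2\rho^2)}.$$

For $\rho\le1$, the second series shows that $f_v$ and its first two $v$-derivatives are bounded. For $\rho\ge1$, use the first series. The operator $\partial_a\partial_b$ removes the first term for $j=0$ and the second term for $j=0,1$. Every remaining argument has modulus at least $|j|\rho$. Hence $f_v$ and its first two $v$-derivatives are bounded by $B=Ce^{-c\rho^2}$.

We next use Glaeser's argument [15]. Write $\dot f=\partial_vf_v|_{v=1}$. Taylor's formula at $v=1-\dot f/(2B)$ gives $0\le f_1-3\dot f^2/(8B)$. This proves (6), and shows that $\dot f=Sf_1$ everywhere.

By scaling, $(1+|S_J|)f_{v_J}\le Cv_J^{-3/2}e^{-c\rho^2/v_J}$. Any three gaps are linear coordinates for the candle, and all gaps lie in $[0,\rho]$. Integrating out two gaps leaves $Cv_J^{-1/2}$, and integrating out one leaves $Cv_J^{-1}$. The same integration bounds the density of $\rho_J$. The case $n=0$ is trivial. □

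The windows of $r_{k-1}$ and $r_k$ share the *core* $I_k=[k-m,k-1]$. Let $(y_k^1,y_k^2,y_k^3,y_k^4)$ be the gaps $(a',b',a,b)$ of this core, and put

$$U_k^1=(a_k-y_k^1)^+,\quad U_k^2=(b_k-y_k^2)^+,\quad U_k^3=(a'_{k-m}-y_k^3)^+,\quad U_k^4=(b'_{k-m}-y_k^4)^+.\tag{8}$$

These describe a new high, a new low, an expiring high and an expiring low. We have the exact identity

$$D_k=U_k^1+U_k^2-U_k^3-U_k^4.\tag{9}$$

Reflection and time reversal permute the four indices.

Let $\Lambda_k=e^{\rho_k+\rho_{k-m}}$. It has bounded moments of every order, and $\mathbf 1\{U_k^i>0\}\le\Lambda_ke^{-y_k^i}$. A sequence $F_k$ of functions of the cells $k-m,\dots,k$ is of *type I* or *type II* if, respectively,

$$|F_k|\le C\Lambda_k^C\sum_ie^{-cy_k^i}\qquad\text{or}\qquad|F_k|\le C\Lambda_k^C\sum_{i\ne i'}e^{-c(y_k^i+y_k^{i'})}.$$

**Lemma 2.** *Let $\mathcal B$ consist of at most $m$ consecutive indices. Let $\omega_k$ be bounded deterministic weights supported on $O(N)$ consecutive indices. For type I,*

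$$E|F_k|\le Cm^{-1/2},\qquad E\Big(\sum_{\mathcal B}|F_k|\Big)^2\le Cm,\qquad\operatorname{Var}\sum\omega_kF_k\le CN.$$

*For type II, the three bounds are $C/m$, $C\log(2m)$ and $CNm^{-1}\log(2m)$.*

*Proof.* Since $\Lambda_k$ is independent of the core, (7) gives the first bounds. The same bounds hold for $EF_k^2$.

For $1\le l=k-j\le m-1$, define

$$J_1=[j-m,k-m-1],\qquad J_2=[k-m,j-1],\qquad J_3=[j,k-1].\tag{10}$$

These intervals have $l-1$, $m-l-1$ and $l-1$ cells. Their candles are independent of each other and of $\Lambda_j\Lambda_k$. The core $I_j$ begins with $J_1$ and ends with $J_2$, and $I_k$ begins with $J_2$ and ends with $J_3$. A gap at an endpoint can only increase when the interval is extended away from that endpoint.

For type I, Minkowski's inequality lets us treat one index $i$ at a time. Then (7) gives $E|F_jF_k|\le C\{l(m-l)\}^{-1/2}$, and the sum over $l$ is bounded.

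For type II, note that $y^1+y^2=y^3+y^4\ge(y^1+y^3)/2$. We may therefore assume that each pair consists of a left gap and a right gap. Applying (7) to one gap of $J_1$, two gaps of $J_2$ and one gap of $J_3$ gives $E|F_jF_k|\le C/\{l(m-l)\}$. The sum over $l$ is at most $C\log(2m)/m$.

This proves the second bounds. The third bounds follow because sums over successive blocks of $m$ indices form a 1-dependent sequence with $O(N/m)$ nonzero terms. □

Define

$$\psi(u)=|u|-c_*\mathbf 1\{u\ne0\},\qquad w(s)=1-\frac1{2\sqrt{1-s}}.$$

**Lemma 3.** *There is a function $g$ with $|g(y)|\le Ce^{-y}$ such that*

$$\mu(y,z)=\psi((a-y)^+)+g(\max(y,a)-x)-g(y),\qquad z=(x,a,b),$$

*satisfies $E\mu(y,Z)=0$ and $|\mu(y,z)|\le Ce^{2\rho-y}$ for all $y\ge0$. Moreover, $\int_0^\infty E\mu(y,Z)^2\,dy=\sqrt{2/\pi}\,\kappa$, where*

$$\kappa=\frac23-\frac\pi8+\frac12\sum_{j\ge0}\int_0^1\!\!\int_0^1\frac{w(s)w(s')}{\sqrt{j+s+s'}}\,ds\,ds'\approx0.29.\tag{11}$$

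*Proof.* Taking Laplace transforms in time verifies the identities

$$E(a-y)^+=\int_0^1\phi_s(y)\,ds,\qquad P(a>y)=\int_0^1\phi_s(y)\sqrt{\frac2{\pi(1-s)}}\,ds.$$

Hence $A(y):=E\psi((a-y)^+)=\int_0^1\phi_s(y)w(s)\,ds$. Extend $A$ to an even function. Its Fourier transform is

$$\hat A(\zeta)=\int_0^1e^{-s\zeta^2/2}w(s)\,ds.$$

This function is entire and is $O((1+|\zeta|)^{-2})$ in horizontal strips. Since $\int_0^1w=0$, it vanishes to second order at zero.

Define $g$ by $\hat g=\hat A/(1-e^{-\zeta^2/2})$. The nonzero roots of the denominator have $|\operatorname{Im}\zeta|\ge\sqrt{2\pi}$. Shifting the inversion contour therefore gives $|g(y)|\le Ce^{-|y|}$. The function $g$ is even and satisfies $g-g*\phi_1=A$. By Lévy's theorem, $\tilde y=\max(y,a)-x$ has the law of $|y+W_1|$. Thus $E\mu(y,Z)=0$. The bound on $\mu$ follows from $\tilde y\ge y-\rho$ and $a\le\rho$.

Lebesgue measure is invariant for reflected Brownian motion, so

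$$\int_0^\infty E\mu(y,Z)^2dy=\int_0^\infty\psi(u)^2P(a>u)\,du+2\int_0^\infty E\big[\psi((a-y)^+)g(a-x)\big]dy.$$

The first term equals $\frac23\sqrt{2/\pi}-c_*/2$. The pair $(a,a')$, with $a'=a-x$, has density $-2\phi_1'(a+a')$. Integration by parts turns the second term into

$$\int_{\mathbb R}gA=\frac1{2\pi}\sum_{j\ge0}\int_{\mathbb R}\hat A(\zeta)^2e^{-j\zeta^2/2}\,d\zeta=\sum_{j\ge0}\iint\frac{w(s)w(s')}{\sqrt{2\pi(j+s+s')}}\,ds\,ds'.$$

Multiplying both terms by $\sqrt{\pi/2}$ gives (11). □

Let $\psi_m(u)=|u|-c_m\mathbf 1\{u\ne0\}$ and $\Psi=\sum K_k\psi_m(D_k)$. On $\{\nu>0\}$,

$$\frac{\hat\beta_t}{\beta_t}-1=\frac{\Psi}{c_m\nu}.\tag{12}$$

Put $\mu_k(y,z)=\mu(y,z)-E\mu(y,Z_k)$ and $M_k^1=\mu_k(y_k^1,Z_k)$. Define $M_k^2$, $M_k^3$, $M_k^4$ by reflection and time reversal, and let $M=\sum_kK_k\sum_iM_k^i$.

For $i=1,2$, the variable $M_k^i$ depends on the cells $k-m+1,\dots,k$ and has mean zero when cell $k$ is integrated out. For $i=3,4$, it depends on the cells $k-m,\dots,k-1$ and has mean zero when cell $k-m$ is integrated out. So $M$ is a sum of forward and backward martingales.

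**Lemma 4.** *The following statements hold.*

*(i) We have $P(D_k\ne0)\ge cm^{-1/2}$ and $\operatorname{Var}\nu\le CN$. If $m\to\infty$ and $\eta\to0$, then $P(D_k\ne0)\sim8/(\pi\sqrt m)$ uniformly in $k$.*

*(ii) We have $|c_m-c_*|\le Cm^{-1/2}$ and $|E\Psi|\le C\eta Nm^{-1/2}$.*

*(iii) We have $\operatorname{Var}(\Psi-M)\le CN\{m^{-1}\log(2m)+\eta^2\}$.*

*(iv) We have $EM^2=\sum_kK_k^2\sum_iE(M_k^i)^2+O(Nm^{-1}\log(2m))$. In particular, $EM^2\le CNm^{-1/2}$.*

*Proof.* (i) Given the core, $U_k^1+U_k^2$ and $U_k^3+U_k^4$ are independent and have no atom except at zero. So, almost surely, $D_k\ne0$ exactly when some $U_k^i>0$. The variables $a_k$ and $y_k^1$ are independent and half-normal, whence

$$P(U_k^1>0)=\frac2\pi\arctan\sqrt{v_k/v_{I_k}}.$$

The other three indices have analogous formulas. The indicator that two of the $U_k^i$ are positive is of type II, and $\mathbf 1\{D_k\ne0\}$ is of type I. Lemma 2 gives (i).

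(ii) The difference $\psi(D_k)-\sum_i\psi(U_k^i)$ vanishes unless two of the $U_k^i$ are positive, so it is of type II. The upper right gap of $[k-m,k]$ can be written both as $\max(y_k^1,a_k)-x_k$ and as $y_{k+1}^1+U_{k+1}^3$. Therefore

$$\psi(U_k^1)=\mu(y_k^1,Z_k)+\big[g(y_k^1)-g(y_{k+1}^1)\big]+\big[g(y_{k+1}^1)-g(y_{k+1}^1+U_{k+1}^3)\big].\tag{13}$$

The last bracket is at most $Ce^{-y_{k+1}^1}\mathbf 1\{U_{k+1}^3>0\}$ in modulus, so it is of type II. Corresponding identities hold for $i=2,3,4$.

When all $v_k=1$, the first two terms in (13) have mean zero. Hence $E\psi(D_k)=O(1/m)$. Division by $P(D_k\ne0)$ gives the bound on $c_m-c_*$. As each $c_m$ is positive, $c\le c_m\le C$.

By definition, $E\psi_m(D_k)=0$ when all cell variances equal one. Interpolate linearly from these variances to the actual ones. The variable $D_k$ depends only on the candles of cell $k-m$, the core and cell $k$. By (6) we may differentiate their densities under the expectation, and the derivative has modulus at most

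$$C\eta\,E\big[|\psi_m(D_k)|\,(|S_{k-m}|+|S_{I_k}|+|S_k|)\big].$$

Since $\psi_m(D_k)$ is of type I, (6) and (7) bound this by $C\eta m^{-1/2}$. Summing over $k$ proves (ii).

(iii) Write $\Psi=\sum K_k\psi(D_k)+(c_*-c_m)\nu$, insert (13), and sum the first bracket by parts. Then $\Psi-M$ consists of four kinds of terms, whose variances are controlled by Lemma 2:

- The term $(c_*-c_m)\nu$ has variance at most $CN/m$.
- Weighted sums of type II have variance at most $CNm^{-1}\log(2m)$.
- Sums of type I with weights $K_k-K_{k-1}=O(1/N)$ have variance at most $C/N$.
- The centring terms satisfy $|E\mu(y,Z_k)|\le C\eta e^{-y}$ by (6), so their weighted sums have variance at most $C\eta^2N$.

(iv) Martingale differences in the same direction are orthogonal when $j\ne k$. When $j=k$ and $i\ne i'$, their product is of type II and has mean $O(1/m)$.

It remains to bound $E[M_j^iM_k^{i'}]$ for $i\le2<i'$. This vanishes unless $l=k-j\in\{1,\dots,m\}$. For $l=m$ the two cores are independent, and (7) gives $C/m$.

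Let $1\le l<m$ and use the intervals (10). Let $\check M_j^i$ be $M_j^i$ evaluated with the path in cell $k-m$ replaced by a constant. Let $\check M_k^{i'}$ be $M_k^{i'}$ evaluated with the path in cell $j$ replaced by a constant. Integrating out cell $j$ or cell $k-m$ shows that every product containing a modified variable has mean zero. Thus

$$E[M_j^iM_k^{i'}]=E\big[(M_j^i-\check M_j^i)(M_k^{i'}-\check M_k^{i'})\big].\tag{14}$$

Take $i=1$ and put $u=a'_{J_1}-x_{J_2}$. The original and modified gaps are

$$y_j^1=\max\{a'_{J_2},\ a'_{k-m}-x_{J_2},\ u-x_{k-m}\},\qquad\check y_j^1=\max\{a'_{J_2},u\}.$$

They agree if $u<-\rho_{k-m}$. Otherwise both are at least $(a'_{J_2}+|u|-3\rho_{k-m})/2$. Hence

$$|M_j^1-\check M_j^1|\le Ce^{2\rho_j+2\rho_{k-m}}\,e^{-(a'_{J_2}+|u|)/2}.$$

The case $i=2$ is symmetric. The second factor in (14) satisfies the same bound, with a left gap of $J_2$ in place of $a'_{J_2}$, and with $u$ replaced by a left gap of $J_3$ plus or minus $x_{J_2}$.

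Apply (7) to $J_1$ and $J_3$ given $J_2$, and then to $J_2$. This bounds (14) in modulus by $C/\{l(m-l)\}$. Summing over $l$ and $k$ proves the expansion in (iv). The final bound holds because $(M_k^i)^2$ is of type I. □

*Proof of Theorem 1.* Since $N\ge m$, Lemma 4 gives

$$\Psi=O_p\big(\eta Nm^{-1/2}+N^{1/2}m^{-1/4}\big).\tag{15}$$

By (12), it suffices to show that $Nm^{-1/2}/\nu=O_p(1)$. We argue along an arbitrary sequence of parameters, which gives the uniformity. After passing to a subsequence, either $N/m\to\infty$ or $N/m$ is bounded.

In the first case, $E\nu\ge cNm^{-1/2}$ and $\operatorname{Var}\nu/(E\nu)^2\le Cm/N\to0$. The claim follows.

In the second case, let $j=\lfloor t/\Delta\rfloor$. Since $h\ge2\delta$, we have $K_k\ge c$ for $j<k\le j+m$. Therefore

$$\Psi+c_m\nu=\sum K_k|D_k|\ge c\,|r_{j+m}-r_j|.$$

These two ranges are independent, and their densities are at most $C/\sqrt m$. So $P(\Psi+c_m\nu\le u\sqrt m)\le Cu$ for all $u>0$. By (15) and T3, $\Psi=o_p(\sqrt m)$. Hence $\sqrt m/\nu=O_p(1)$, as required. □

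**Theorem 2.** *Assume T1–T4, and suppose that $m\to\infty$, $h/\delta\to\infty$ and $h^{2\gamma+1}/\sqrt{\delta\Delta}\to0$. Then, with $\kappa$ as in (11),*

$$\Big(\frac h{\sqrt{\delta\Delta}}\Big)^{1/2}(\hat\beta_t-\beta_t)\xrightarrow{d}N\Big(0,\ \kappa\beta_t^2\int K^2\Big),\qquad\sqrt\nu\,\Big(\frac{\hat\beta_t}{\beta_t}-1\Big)\xrightarrow{d}N\Big(0,\ \frac{8\kappa}\pi\int K^2\Big).\tag{16}$$

*Proof.* The assumptions give $\eta^2N/\sqrt m\to0$, and hence $\eta^2\sqrt m\to0$. By Lemma 4(ii) and (iii), $\Psi-M=o_p(N^{1/2}m^{-1/4})$.

By (6), Lemma 3 and dominated convergence, uniformly in $k$,

$$E(M_k^1)^2=\int_0^\infty\operatorname{Var}\mu(y,Z_k)\,2\phi_{v_{I_k}}(y)\,dy\sim\frac{2\kappa}{\pi\sqrt m}.$$

The same holds for the other three indices. Lemma 4(iv) then gives

$$EM^2\sim\frac{8\kappa}\pi\,Nm^{-1/2}\int K^2.$$

Split $M$ into sums $\xi_{\mathcal B}$ over successive blocks of $m$ indices. These sums are centred and 1-dependent. Apply Burkholder's inequality forward for $i=1,2$ and backward for $i=3,4$. Together with Lemma 2, it yields

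$$E\xi_{\mathcal B}^4\le C\sum_iE\Big(\sum_{k\in\mathcal B}(M_k^i)^2\Big)^2\le Cm.$$

For a centred 1-dependent sum of variance one, the Kolmogorov distance to $N(0,1)$ is at most a universal constant times the sum of the third absolute moments [16, Theorem 2.6]. Here that bound is

$$C\,\frac{(N/m)\,m^{3/4}}{(Nm^{-1/2})^{3/2}}=C\sqrt{m/N}\longrightarrow0.$$

Finally, Lemma 4(i) gives $\nu\sqrt m/N\to8/\pi$ in probability, and $c_m^2\to\pi/8$. Both limits follow from (12). □

*Remark 5.* The relative asymptotic variance in (16) is $(\kappa/\sqrt m)(\delta/h)\int K^2$. For nonoverlapping windows, the factor corresponding to $\kappa/\sqrt m$ is about $0.102$ for Parkinson's estimator. It is about $0.059$ at the open–high–low–close bound of [5]. For $m=1440$, $\kappa/\sqrt m$ is about $0.0076$.

## 4. The Minimax Optimality of the Rate

**Theorem 3.** *Let $X_0=0$ and $\alpha=0$. There are $c,p>0$ such that, for all sufficiently small $\delta$, all $m\ge1$ and every estimator $\tilde\beta$ based on $(\overline X_k,\underline X_k)_k$,*

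$$\sup_{\beta\in\Sigma}P_\beta\big(|\tilde\beta-\beta_t|\ge cR\big)\ge p.\tag{17}$$

*The bound with $\delta^\gamma$ in place of $R$ holds even if the rolling highs and lows are observed continuously.*

*Proof.* It suffices to find two members of $\Sigma$ whose values at $t$ differ by at least $2cR$, and whose observation laws are within total variation distance $1-2p$.

Both parts of the proof use one observation. Let $I$ be a subinterval of an interval $Q$ of length $\delta$. Call $I$ *hidden in $Q$* if, on each of the two sides of $I$ within $Q$, the path rises above $\max_IX$ and falls below $\min_IX$. Any window of length $\delta$ that meets $I$ contains one of these sides. So when $I$ is hidden, no rolling high or low is attained in $I$.

*Step 1: the term $\delta^\gamma$.* Take $Q=[t-\delta/2,t+\delta/2]$ and $I=[t-\delta/8,t+\delta/8]$. Choose a Lipschitz function $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. Compare $\beta\equiv1$ with

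$$\beta_u^2=1+\epsilon\delta^\gamma\varphi\big(8(u-t)/\delta\big),$$

which belongs to $\Sigma$ for a small fixed $\epsilon$.

Realize the two prices as $W_u$ and $W_{\tau(u)}$, where $\tau(u)=\int_0^u\beta_s^2\,ds$. The map $\tau$ is the identity outside $I$ and maps $I$ onto itself. The two paths therefore agree outside $I$ and have the same extremes on $I$. When $I$ is hidden, all their rolling highs and lows coincide. By scaling, this event has a positive probability that does not depend on $\delta$. This proves the bound $c\delta^\gamma$.

*Step 2: the score along a bisection.* We may now assume that $h=(\delta\Delta)^{1/(4\gamma+2)}\ge\delta$. For $\theta\in[0,1]$, let

$$\beta_{\theta,u}^2=1+\theta\eta\,(1-|u-t|/h)^+,\qquad\eta=\epsilon h^\gamma.$$

These functions belong to $\Sigma$ for small $\epsilon$. Extend the horizon to a multiple of $\delta$, and divide time by $\Delta$ and prices by $\sqrt\Delta$. The candle of an interval $I$ has score

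$$V_I=\frac{\partial_\theta v_I}{v_I}\,S_I,\qquad\Big|\frac{\partial_\theta v_I}{v_I}\Big|\le\eta.$$

Partition time into blocks $Q$ of $m$ cells. Bisect each block repeatedly, as evenly as possible, down to single cells. For a node $I$ of the resulting tree with children $I'$ and $I''$, put $\Gamma_I=V_{I'}+V_{I''}-V_I$. The score of all the cell candles telescopes:

$$\sum_kV_k=\sum_QV_Q+\sum_I\Gamma_I.\tag{18}$$

Let $\mathcal G_I$ be generated by $Z_I$ and the candles of the cells outside $I$. For bounded $F$, we can differentiate $E_\theta F(Z_I)$ using either the density of $Z_I$ or the densities of its two children. Comparing the results gives $E_\theta[\Gamma_I\mid Z_I]=0$. By independence, $E_\theta[\Gamma_I\mid\mathcal G_I]=0$.

Let $\mathcal H_I\in\mathcal G_I$ be the event that $I$ is hidden in its block. If an event $\mathcal E$ is determined by the observations, then $\mathcal E\cap\mathcal H_I\in\mathcal G_I$. Hence $E_\theta[\mathbf 1_{\mathcal E\cap\mathcal H_I}\Gamma_I]=0$, and (18) gives

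$$\frac d{d\theta}P_\theta(\mathcal E)=E_\theta[\mathbf 1_{\mathcal E}\tilde V],\qquad\tilde V=\sum_QV_Q+\sum_I\mathbf 1_{\mathcal H_I^c}\Gamma_I.\tag{19}$$

All differentiations are justified by (6).

The terms of $\tilde V$ are orthogonal. Indeed, two distinct nodes can be labelled so that $J\not\subset I$, and then $\mathbf 1_{\mathcal H_J^c}\Gamma_J$ is $\mathcal G_I$-measurable. The variables $V_Q$ are independent, centred and $\mathcal G_I$-measurable for every $I$.

*Step 3: counting the nodes that are not hidden.* Let $|I|$ be the number of cells in $I$, and let $d_I$ be the number of cells on its shorter side within the block. If $I$ is not hidden, one of the four adjacent gaps of its two sides is at most $\rho_I$. The sides are independent of the increments in $I$. By Lemma 1, the conditional probability of $\mathcal H_I^c$ given these increments is at most

$$C\big(1+\rho_I/\sqrt{|I|}\big)\min\big\{1,\sqrt{|I|/d_I}\big\}.$$

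By (6) and $\rho_I\le\rho_{I'}+\rho_{I''}$, we have $E_\theta[(1+\rho_I/\sqrt{|I|})\Gamma_I^2]\le C\eta^2$. Therefore

$$E_\theta[\mathbf 1_{\mathcal H_I^c}\Gamma_I^2]\le C\eta^2\min\big\{1,\sqrt{|I|/d_I}\big\}.\tag{20}$$

Nodes at depth $j$ are split only if $2^j<m$. At such a depth there are $2^j$ nodes, and their lengths are within a factor two of each other. The $i$th node from the nearer end of the block has $d_I\ge(i-1)|I|/2$. Summing (20) over one block thus gives at most

$$C\eta^2\sum_{j:\,2^j<m}\ \sum_{i\le2^j}i^{-1/2}\le C\eta^2\sqrt m.$$

Also $E_\theta V_Q^2\le C\eta^2$, and only $O(h/\delta)$ blocks have nonzero scores. Consequently,

$$E_\theta\tilde V^2\le C\eta^2\,\frac h\delta\,\sqrt m=C\epsilon^2\frac{h^{2\gamma+1}}{\sqrt{\delta\Delta}}=C\epsilon^2.$$

By (19) and the Cauchy–Schwarz inequality, the observation laws at $\theta=0$ and $\theta=1$ are within total variation distance $C\epsilon$. This is at most $1/2$ for small $\epsilon$. The two volatilities differ at $t$ by at least $c\epsilon(\delta\Delta)^{\gamma/(4\gamma+2)}$, which completes the proof. □

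## 5. Conclusions

For deterministic Hölder volatility, overlapping ranges improve the rate of spot volatility estimation. The gain comes from the sizes of their moves and is lost when the squared ranges are averaged. A window refreshed $m$ times is worth about $\sqrt m$ independent observations. Refreshing improves the minimax rate until $\Delta=\delta^{4\gamma+1}$. Beyond that point the rate stays at $\delta^\gamma$, because a stretch of path of length comparable to $\delta$ can be hidden from every window.

The optimality proved here concerns the rate, and we do not claim that $\kappa$ is the efficient constant. That constant remains open, as do extensions to leverage, jumps and microstructure noise.

## Data Availability

The study is theoretical and uses no data.
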